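# KKT points of the filter reformulation and solvability of polynomial complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filter methods treat a nonlinear complementarity problem (NCP) by minimizing the sum of the squared products $x_iF_i(x)$ over the feasible set. This approach needs KKT points to exist and to be solutions. We study both requirements. First, we prove that a Jacobian forces a KKT point to be a solution exactly when it belongs to $P_0\cap Q_0$, a class strictly larger than the row sufficient matrices. Second, for a polynomial mapping whose Jacobian is row sufficient on a dense subset of $\mathbb R^n$, we prove that almost every feasible translate of the NCP is solvable. For polynomial monotone, $P_*(\kappa)$- or $P$-functions on $\mathbb R^n$, every feasible NCP is solvable. Third, for rational polynomial mappings monotone on $\mathbb R^n$, with exponents given in unary, we decide solvability and approximate an exact solution in polynomial time. Finally, examples show the role of the assumptions.

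**MSC:** 90C33; 90C30; 14P10

**Keywords:** Nonlinear complementarity problems; Filter method; KKT point; $Q_0$-matrix; Polynomial mapping

## 1 Introduction

For a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1.1}$$

It is *feasible* if the two inequalities have a common solution. The case $F(x)=Mx+q$ is denoted by $\mathrm{LCP}(M,q)$.

Filter algorithms for the NCP [18, 23] look for a KKT point of

$$\min\ \Phi(x)=\tfrac12\sum_{i=1}^n[x_iF_i(x)]^2\quad\text{subject to}\quad F(x)\ge0,\ x\ge0.\tag{1.2}$$

Wang, Gu and Wang [24] showed that such a point solves (1.1) if the Jacobian there is positive semidefinite or a $P$-matrix, and asked about other conditions. Two questions remain. Exactly which Jacobians have this property? And does (1.2) have a KKT point at all?

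For the LCP with the objective $x^T(Mx+q)$, Cottle, Pang and Venkateswaran [7] answered both. All KKT points are solutions, for every $q$, if and only if $M$ is row sufficient, and then every feasible problem is solvable. Neither answer carries over automatically to (1.2). The objective is different, and Megiddo [16] found a feasible NCP, monotone on the nonnegative orthant, without a solution. Nonlinear existence theorems therefore use further assumptions, such as strict feasibility or coercivity [8, 17, 25] or conditions on the leading term of a polynomial [10].

We prove three results.

1. The exact class for (1.2) is $P_0\cap Q_0$ (Theorem 1). Aganagić and Cottle [1] studied this class in connection with Lemke's method. Squaring the products thus strictly enlarges the class obtained in [7].
2. The existence theorem of [7] extends to polynomial mappings with row sufficient Jacobians on $\mathbb R^n$, for almost all translations of the problem (Theorem 2). There are no exceptional translations for polynomial monotone, $P_*(\kappa)$- or $P$-functions on $\mathbb R^n$ (Theorem 3).
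3. For rational polynomial mappings monotone on $\mathbb R^n$, solvability is decided by a linear program, an error bound holds on bounded sets with exponent $1/\deg F$, and an exact solution can be approximated in time polynomial in the input length, the degree and the number of digits (Theorem 4).

The closest nonlinear results known to us concern gradient mappings. Convex polynomial programs attain finite infima [3], and Slot, Steurer and Wiedmer [22] showed that a convex polynomial can be approximately minimized over a polyhedron in polynomial time. Sect. 5 follows their plan of separating the linear directions and bounding a solution, but has no objective function to work with. For general polynomial NCPs, the error bounds of [19] have exponents that decrease exponentially with $n$.

Sect. 2 collects known facts. Sects. 3–5 prove the three results, and Sect. 6 gives examples.

*Notation:* $I=\{1,\dots,n\}$ and $S^c=I\setminus S$. The vector $e_i$ is the $i$th column of the identity matrix $I_n$, and $\circ$ is the componentwise product. We write $F_\delta(x)=F(x)+\delta x$. The constraint violation is $\theta(x)=\sum_i(\max\{-x_i,0\}+\max\{-F_i(x),0\})$.

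## 2 Preliminaries

**Definition 1** ([6]) A matrix $M$ is

1. a $P_0$-matrix ($P$-matrix) if its principal minors are nonnegative (positive);
2. a $Q_0$-matrix if $\mathrm{LCP}(M,q)$ is solvable whenever it is feasible;
3. row sufficient if $z\circ M^Tz\le0$ implies $z\circ M^Tz=0$.

If $M_{SS}$ is nonsingular, exchanging $x_S$ and $y_S$ in $y=Mx+q$ gives the *principal pivot* of $(M,q)$ on $S$.

**Definition 2** ([8, 25]) Put $p_i=(x_i-y_i)(F_i(x)-F_i(y))$. The mapping $F$ is a $P$-function if $\max_ip_i>0$ for all $x\ne y$ in $\mathbb R^n$. It is a $P_*(\kappa)$-function, where $\kappa\ge0$, if for all $x,y\in\mathbb R^n$

$$(1+4\kappa)\sum_{p_i>0}p_i+\sum_{p_i<0}p_i\ge0.\tag{2.1}$$

The case $\kappa=0$ is monotonicity.

**Lemma 1** ([5, 6, 8, 9, 12])

1. *An LCP with a $P$-matrix is solvable. For any $M$, the set of $q$ with $\mathrm{LCP}(M,q)$ solvable is closed.*
2. *$M\in P_0$ if and only if $M+D$ is nonsingular for every positive diagonal $D$. In that case $M+D$ is a $P$-matrix.*
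3. *Row sufficient matrices are $P_0$-matrices, and their principal pivots are row sufficient. For such a matrix, $M_{ii}=0$ and $M_{ij}\ne0$ imply $M_{ji}\ne0$.*
4. *$P$-matrices and Jacobians of $P_*(\kappa)$-functions are row sufficient.*
5. *If $F'(x)$ is a $P$-matrix for all $x$, then $F$ is a $P$-function. Jacobians of $P$-functions are $P_0$-matrices.*

Call a subset of $\mathbb R^k$ *thin* if it lies in a proper algebraic subset. A semialgebraic set with empty interior is thin. A polynomial mapping $\mathbb R^n\to\mathbb R^n$ sends thin sets to thin sets, and its critical values form a thin set.

**Lemma 2** ([2, Proposition 2.3.2]) *Let $X$ be a real algebraic set and $g:X\to\mathbb R^k$ a polynomial mapping. Outside a thin set, the Euler characteristic of the fibers of $g$ is constant modulo 2. In particular, if the fibers outside a thin set have at most one point and $g(X)$ has an interior point, then $\mathbb R^k\setminus g(X)$ is thin.*

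**Lemma 3** ([4]) *An injective polynomial mapping $\mathbb R^n\to\mathbb R^n$ is surjective, and hence a homeomorphism by invariance of domain.*

**Lemma 4** (Chebyshev and Markov [20]) *Let $p$ be a univariate polynomial of degree at most $d$ with $|p|\le m$ on $[0,s]$. Then $|p|\le m(6t/s)^d$ on $[-t,t]$ for $t\ge s$, and $|p'|\le2d^2m/s$ on $[0,s]$.*

**Lemma 5** (Hoffman [13, 21]) *Consider a solvable system of linear equations and inequalities with a rational matrix of encoding length $\ell$ and any real right-hand side. The distance from a point to the solution set is at most $2^{\ell^{O(1)}}$ times its largest constraint violation.*

## 3 A necessary and sufficient condition

A feasible $x$, with $y=F(x)$, is a KKT point of (1.2) if there are $\mu,\nu\ge0$ such that

$$F'(x)^T(x\circ x\circ y-\mu)+(x\circ y\circ y-\nu)=0,\qquad\mu\circ y=\nu\circ x=0.\tag{3.1}$$

Every solution of (1.1) satisfies (3.1) with $\mu=\nu=0$.

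**Definition 3** A vector $z$ is an *obstruction* for $M$ if, with $w=-M^Tz$,

$$\{i:z_i>0\}=\{i:w_i>0\}\ne\emptyset .$$

**Lemma 6** *If $M$ has no obstruction, then $M\in P_0\cap Q_0$.*

*Proof* Suppose that $(M^T+D)z=0$ with $z\ne0$ and $D$ positive diagonal. Then $w=Dz$, so $z$ or $-z$ is an obstruction. Hence $M\in P_0$.

The hypothesis passes to $M+D$ for every diagonal $D\ge0$, because an obstruction for $M+D$ is one for $M$. It also passes to principal pivots. Indeed, the pairs $(w,z)$ are the vectors orthogonal to all $(x,Mx)$, and a pivot on $S$ exchanges $w_S$ and $z_S$.

Next, every matrix without an obstruction satisfies

$$M_{ii}=0,\quad Me_i\ge0\quad\Longrightarrow\quad M^Te_i\le0.\tag{3.2}$$

To see this, put $J=I\setminus\{i\}$ and $z_i=-1$. The equation $z_J=\max\{w_J,0\}$ is an LCP in $z_J$ with the $P$-matrix $(I_n+M^T)_{JJ}$, so it has a solution. The assumptions in (3.2) give $w_i\le0$. Thus $z$ is an obstruction unless $z_J=0$, and then $M^Te_i=w\le0$.

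We show $M+D\in Q_0$ for all diagonal $D\ge0$ by induction on the number of zeros on the diagonal of $D$. With no zeros, $M+D$ is a $P$-matrix. For the induction step, it suffices to prove that a matrix $M$ without an obstruction lies in $Q_0$ if $M+\varepsilon e_ie_i^T\in Q_0$ for all $\varepsilon>0$.

Let $q$ be feasible. Increasing $q$ preserves feasibility, and the solvable vectors form a closed set. We may therefore assume that $q_T$ is outside the range of every submatrix $M_{TS}$ with dependent rows.

Choose solutions $x^\varepsilon$ of $\mathrm{LCP}(M+\varepsilon e_ie_i^T,q)$ with a common support $S$ along a sequence $\varepsilon\downarrow0$. If $i\notin S$, they solve $\mathrm{LCP}(M,q)$. If $M_{SS}$ is nonsingular, they converge to a solution.

In the remaining case put $T=S\setminus\{i\}$. Since $M_{TS}x_S^\varepsilon=-q_T$, the rows of $M_{TS}$ are independent. The points $x_S^\varepsilon$ thus lie on a line, whose direction spans $\ker M_{TS}=\ker M_{SS}$. Consequently

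$$(Mx^\varepsilon+q)_i=-\varepsilon x_i^\varepsilon$$

is a negative constant, and $x_i^\varepsilon\to\infty$. The direction of the line has a nonzero $i$th entry, so $M_{TT}$ is nonsingular.

Let $(\bar M,\bar q)$ be the pivot on $T$. The vector $\bar q+x_i^\varepsilon\bar Me_i$ has a constant negative $i$th entry, and its other entries are nonnegative. Hence $\bar M_{ii}=0$, $\bar q_i<0$ and $\bar Me_i\ge0$. By (3.2), row $i$ of $\bar M$ is nonpositive. This contradicts feasibility. $\square$

**Lemma 7** *A matrix $M\in P_0\cap Q_0$ has no obstruction.*

*Proof* Suppose that $z$ is an obstruction, and let $R=\{j:z_j>0\}$. For $T\subseteq R$ and $a,b\in\mathbb R^n$, define

$$h_j^T(x)=\begin{cases}w_jx_j+z_j(Mx)_j-a_j,&j\in T,\\ \min\{x_j-a_j,\ (Mx)_j-b_j\},&j\notin T.\end{cases}$$

We claim that, for all $a,b$, the system $h^T=0$ is solvable whenever $h^T\ge0$ is. For $T=\emptyset$ this is the $Q_0$ property after a translation.

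Assume the claim for $T$. Let $k\in R\setminus T$ and $h^{T\cup\{k\}}(u)\ge0$. The parameters for which $h^{T\cup\{k\}}=0$ is solvable form a finite union of polyhedra, hence a closed set. By lowering $a,b$ slightly, we may assume the following: any family of the affine functions occurring in the $h_j^T$, $j\ne k$, that has a common zero has independent gradients.

Consider the closed set

$$\Lambda=\{(x_k,(Mx)_k):h^T_j(x)=0\text{ for all }j\ne k\}\subseteq\mathbb R^2 .$$

It is totally ordered in the componentwise order. Otherwise two such points $x,x'$ satisfy $(x-x')_k(M(x-x'))_k<0$. Replace $M$ by $M+\delta I_n$ in the equations $h_j^T=0$, $j\ne k$. By independence, for small $\delta>0$ the new equations have solutions near $x$ and near $x'$. Their difference $v\neq0$ satisfies $v\circ(M+\delta I_n)v\le0$, which is impossible for a $P$-matrix.

The induction hypothesis gives this property of $\Lambda$:

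$(*)$ If $(\alpha,\beta)\le(x_k,(Mx)_k)$ for some $x$ with $h_j^T(x)\ge0$ for all $j\ne k$, then $\min\{s-\alpha,t-\beta\}=0$ for some $(s,t)\in\Lambda$.

Suppose that $\Lambda$ misses the line $w_ks+z_kt=a_k$. Let $\Lambda^+$ and $\Lambda^-$ be its parts above and below this line; both are closed. Applying $(*)$ to $(\alpha,\beta)=(u_k,(Mu)_k)$ shows that $\Lambda^+\ne\emptyset$. Since $w_k,z_k>0$, compactness gives a least element $(s^+,t^+)$ of $\Lambda^+$.

If $\Lambda^-\ne\emptyset$, it has a greatest element $(s^-,t^-)$, and by symmetry we may assume $s^-<s^+$. If $\Lambda^-=\emptyset$, put $s^-=-\infty$. Choose $s^-<\alpha<s^+$ and $\beta<t^+$. Then $\min\{s-\alpha,t-\beta\}$ is positive on $\Lambda^+$ and negative on $\Lambda^-$, contrary to $(*)$. This proves the claim.

Now take $T=R$, $b=0$, $a_j=-1$ on $R$ and $a_j=0$ elsewhere. Since $h^R(0)\ge0$, some $x$ satisfies $h^R(x)=0$. Outside $R$ we have $x_j,(Mx)_j\ge0$ and $w_j,z_j\le0$. Therefore

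$$0=w^Tx+z^TMx\le-|R|,$$

a contradiction. $\square$

**Theorem 1** *For $M\in\mathbb R^{n\times n}$, the following are equivalent.*

1. *$M\in P_0\cap Q_0$.*
2. *For every continuously differentiable $F$, each KKT point $x$ of (1.2) with $F'(x)=M$ solves (1.1).*
3. *For every $q$, each KKT point of (1.2) with $F(x)=Mx+q$ solves (1.1).*

*Proof* By Lemmas 6 and 7, (1) means that $M$ has no obstruction.

Let $x$ be a KKT point that is not a solution. Put $z=x\circ x\circ y-\mu$ and $w=x\circ y\circ y-\nu$. By (3.1), $w=-M^Tz$. Both $z_i$ and $w_i$ are positive if $x_iy_i>0$, and both are nonpositive otherwise. So $z$ is an obstruction, and (1) implies (2). Clearly (2) implies (3).

Finally, let $z$ be an obstruction. Where $z_i>0$, set

$$x_i=(z_i^2/w_i)^{1/3},\qquad y_i=(w_i^2/z_i)^{1/3},\qquad\mu_i=\nu_i=0.$$

Elsewhere set $x_i=y_i=0$, $\mu_i=-z_i$ and $\nu_i=-w_i$. For $q=y-Mx$, the point $x$ satisfies (3.1) and is not a solution. Thus (3) implies (1). $\square$

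## 4 Existence for polynomial mappings

In this section $F$ is polynomial. For $a,b\in\mathbb R^n$, let $\mathrm{NCP}(a,b)$ be the translated problem

$$x\ge a,\qquad F(x)\ge b,\qquad(x-a)^T(F(x)-b)=0.$$

For $S\subseteq I$, let $\pi_S(x)$ have $j$th entry $F_j(x)$ if $j\in S$, and $x_j$ otherwise. Its Jacobian determinant is $\det F'(x)_{SS}$. Call $S$ a *basis* if this polynomial is not identically zero. Note that

$$(x-x')\circ(F(x)-F(x'))=(\pi_S(x)-\pi_S(x'))\circ(\pi_{S^c}(x)-\pi_{S^c}(x')).\tag{4.1}$$

The next lemma constructs a nonlinear principal pivot on each basis.

**Lemma 8** *Suppose that $F'$ is row sufficient on a dense subset of $\mathbb R^n$, and let $S$ be a basis. There is a set $\Omega_S$, the complement of a proper algebraic subset of $\mathbb R^n$, with the following properties.*

1. *Each $z\in\Omega_S$ has exactly one preimage under $\pi_S$, and $G(z)=\pi_{S^c}(\pi_S^{-1}(z))$ is smooth on $\Omega_S$.*
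2. *$G'$ is row sufficient, and each of its entries vanishes everywhere or nowhere on $\Omega_S$.*
3. *For distinct $z,z'\in\Omega_S$, some $j$ satisfies $z_j\ne z_j'$ and $(z_j-z_j')(G_j(z)-G_j(z'))\ge0$.*
4. *Let $z\in\Omega_S$, $v\ne0$ and $g(t)=G_j(z+tv)$, which is defined for all but finitely many $t$. If $g$ is constant on an interval, it is constant. If $g$ is injective, it is unbounded above and below.*

*Proof* By continuity, $F'(x)\in P_0$ for all $x$. Hence $F_\delta$ is a $P$-function for every $\delta>0$.

Let $x\ne x'$ be regular points of $\pi_S$. We claim that for some $j$ with $\pi_S(x)_j\ne\pi_S(x')_j$, the $j$th entry of (4.1) is nonnegative. Suppose not. By the implicit function theorem, for small $\delta$ the mapping $\pi_S$ formed from $F_\delta$ takes the values $\pi_S(x)$ and $\pi_S(x')$ at points near $x$ and $x'$. For these points and $F_\delta$, every entry of (4.1) is nonpositive, a contradiction.

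In particular, a regular value has at most one preimage. Since $S$ is a basis, the image of $\pi_S$ has an interior point. Lemma 2 and the inverse function theorem now give (1), and the claim gives (3).

The matrix $G'(\pi_S(x))$ is the pivot of $F'(x)$ on $S$, and its entries are rational functions of $x$. The set where $F'$ is not row sufficient is semialgebraic with empty interior. Removing a further proper algebraic subset therefore gives (2).

Write $\Omega_S=\{p\ne0\}$ for a polynomial $p$. The algebraic set

$$X=\{(x,t,s):\pi_S(x)=z+tv,\ \ s\,p(z+tv)=1\}$$

projects bijectively onto the domain of $g$, and $g(t)=\pi_{S^c}(x)_j$ on $X$. If $g$ is injective, Lemma 2 shows that it omits only finitely many real values. If $g=\gamma$ on an interval, apply Lemma 2 to the function $t$ on $X\cap\{\pi_{S^c}(x)_j=\gamma\}$. Then $g=\gamma$ with finitely many exceptions, and continuity removes them. $\square$

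If $S$ is not a basis, all values of $\pi_S$ are critical, so its image is thin.

**Theorem 2** *Let $F$ be polynomial, with $F'$ row sufficient on a dense subset of $\mathbb R^n$. For almost all $(a,b)\in\mathbb R^{2n}$, $\mathrm{NCP}(a,b)$ is solvable if it is feasible. If every $S\subseteq I$ is a basis, then $\mathrm{NCP}(a,b)$ is solvable for almost all $(a,b)$.*

*Proof* We impose upper bounds and remove them one at a time. For $U\subseteq I$ and $h>a$, problem $(U)$ asks for $x\ge a$ with $x_U\le h_U$ such that, for every $j$,

- $F_j(x)\le b_j$ unless $x_j=a_j$;
- $F_j(x)\ge b_j$ unless $j\in U$ and $x_j=h_j$.

We prove by downward induction on $U$ that, for almost all $(a,b,h)$, problem $(U)$ is solvable whenever some $u$ satisfies

$$a<u<h,\qquad F(u)>b.\tag{4.2}$$

Problem $(I)$ is a variational inequality on a compact box, and is solvable by Brouwer's theorem.

For a solution $x$ of $(U)$, let $S$ be the set of indices at neither bound. Each $\pi_S(x)_j$ is one of $a_j,b_j,h_j$. Since there are finitely many choices, almost all data have the following property:

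$$\text{for every solution, $S$ is a basis and }\pi_S(x)\in\Omega_S.\tag{4.3}$$

Assume the assertion for $U$, and let $i\in U$. By Fubini's theorem, for almost all $(a,b,h)$, both the assertion and (4.3) hold at $(a,b,h+te_i)$ for almost all $t>0$. Fix such data satisfying (4.2), and suppose that $(U\setminus\{i\})$ has no solution.

There are then $t_k\to\infty$ and solutions $x^k$ of $(U)$ with upper bounds $h+t_ke_i$. Necessarily $x_i^k=h_i+t_k$ and $F_i(x^k)<b_i$. Passing to a subsequence, we may assume that the same bounds are active for all $k$. For a fixed basis $S\not\ni i$ and its pivot $G$, we obtain

$$z^k:=\pi_S(x^k)=z+s_ke_i\in\Omega_S,\qquad s_k\to\infty,\qquad G_i(z^k)<b_i,$$

where $z=z^1$.

*Step 1: $G_i$ does not depend on $z_i$.* By Lemma 8(3), the function $t\mapsto G_i(z+te_i)$ is nondecreasing. It is thus bounded above by $b_i$. By Lemma 8(4) it is not injective, so it is constant on an interval. Lemma 8(2) gives $\partial_iG_i\equiv0$.

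Let $J=\{j:\partial_jG_i\not\equiv0\}$, so that $i\notin J$. Applying Lemma 8(4) to the line through two points gives

$$G_i(p)=G_i(p')\qquad\text{if }p,p'\in\Omega_S\text{ and }p_J=p_J'.\tag{4.4}$$

*Step 2: $|G_j(z^k)|\to\infty$ for $j\in J$.* Let $\sigma$ be the sign of $\partial_jG_i(z)$, and put $g(t)=\sigma G_j(z+te_i)$. For $t<t'$ in the domain of $g$ and small $\delta>0$, consider

$$p=z+te_i+\delta\sigma e_j,\qquad p'=z+t'e_i .$$

By (4.4), $G_i(p)=G_i(z+\delta\sigma e_j)>G_i(z)=G_i(p')$, whereas $p_i<p_i'$. Lemma 8(3) therefore forces $\sigma(G_j(p)-G_j(p'))\ge0$. Letting $\delta\downarrow0$ gives $g(t)\ge g(t')$.

By Lemma 1(3), $\partial_iG_j$ never vanishes, so $g$ is strictly decreasing. By Lemma 8(4), $g(t)\to-\infty$ as $t\to\infty$.

*Step 3: comparison with a feasible point.* As $u$ ranges over (4.2), the points $z'=\pi_S(u)$ cover a nonempty open set. Let $z''$ agree with $z'$ on $J$ and with $z$ elsewhere. Since $z\in\Omega_S$, the conditions $z',z''\in\Omega_S$ exclude only a thin set of $z'$. Choose $u$ so that both hold. By (4.4), $G_i(z'')=F_i(u)>b_i$.

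The points $z^k$ and $z''$ differ only on $J\cup\{i\}$. There are three cases.

1. For the index $i$, we have $z_i^k>z_i''$ for large $k$, and $G_i(z^k)<G_i(z'')$.
2. If $j\in J$ and $x_j^k$ is at its upper bound, then $z_j^k=h_j>z_j''$ and $G_j(z^k)\le b_j$. By Step 2, $G_j(z^k)\to-\infty$.
3. For any other $j\in J$, (4.2) gives $z_j^k<z_j''$, and $G_j(z^k)\ge\min\{a_j,b_j\}$. By Step 2, $G_j(z^k)\to+\infty$.

In each case the product in Lemma 8(3) is negative for large $k$. This contradiction completes the induction.

Problem $(\emptyset)$ is $\mathrm{NCP}(a,b)$, and $h$ may be taken arbitrarily large. So almost all strictly feasible problems are solvable. The data that are feasible but not strictly feasible form a null set, since each line parallel to $(1,\dots,1)\in\mathbb R^{2n}$ contains at most one such point.

Finally, at $\pi_S(x)$ we have $\partial_iG_i=\det F'(x)_{S\cup\{i\},S\cup\{i\}}/\det F'(x)_{SS}$. If every set is a basis, Step 1 already gives a contradiction. The induction then needs only $a<h$ in place of (4.2). $\square$

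**Theorem 3** *Let $F$ be polynomial, and either a $P_*(\kappa)$-function or a $P$-function on $\mathbb R^n$. The following are equivalent:*

1. *$\inf_x\theta(x)=0$;*
2. *(1.2) is feasible;*
3. *(1.2) has a KKT point;*
4. *(1.1) has a solution.*

*For a $P_*(\kappa)$-function, the KKT points are exactly the solutions. For a $P$-function, (1)–(4) always hold, the solution is unique, and the level sets of $\Phi$ in $\mathbb R^n$ are bounded.*

*Proof* We first show that Theorem 2 applies and that $\pi_S$ is proper for every basis $S$.

If $F$ is a $P$-function, every $\pi_S$ is injective by (4.1), hence a homeomorphism by Lemma 3. Thus every $S$ is a basis. The principal minors of $F'$ are nonnegative nonzero polynomials, so $F'$ is a $P$-matrix on a dense set.

If $F$ is a $P_*(\kappa)$-function, its Jacobians are row sufficient. Let $S$ be a basis, and suppose that $\|x^k\|\to\infty$ while $\pi_S(x^k)\to\bar z$. Then $m_k=\|\pi_{S^c}(x^k)\|\to\infty$, and we may assume $\pi_{S^c}(x^k)/m_k\to v\ne0$. By Lemma 8(1), the image of $\pi_S$ is dense. Choose $x$ with $(\bar z-\pi_S(x))_jv_j<0$ whenever $v_j\ne0$. By (4.1),

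$$m_k^{-1}(x^k-x)\circ(F(x^k)-F(x))\to(\bar z-\pi_S(x))\circ v .$$

The limit is nonpositive and nonzero, contrary to (2.1). So $\pi_S$ is proper.

Clearly (4)⇒(3)⇒(2)⇒(1). Under (1), $\mathrm{NCP}(a,b)$ is feasible for all $a,b<0$. By Theorem 2 and (4.3), there are $(a^k,b^k)\to0$ and solutions $x^k$ of $\mathrm{NCP}(a^k,b^k)$ with $\pi_S(x^k)\to0$ for a fixed basis $S$. By properness, $x^k$ has an accumulation point, which solves (1.1).

For a $P_*(\kappa)$-function, the Jacobians are row sufficient and so have no obstruction. Hence all KKT points are solutions by Theorem 1.

For a $P$-function, the last assertion of Theorem 2 supplies the sequence $x^k$ without assumption (1). Uniqueness follows from Definition 2. If $\Phi(x)\le\alpha$, then $\min\{|x_i|,|F_i(x)|\}\le(2\alpha)^{1/4}$ for all $i$. Thus $\|\pi_S(x)\|_\infty\le(2\alpha)^{1/4}$ for some $S$, and properness bounds $x$. $\square$

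*Remark 1* The level sets were shown to be bounded for uniform $P$-functions in [24, Theorem 4]. For polynomial mappings, uniformity is unnecessary.

## 5 Monotone polynomial mappings

Let $F$ be polynomial and monotone on $\mathbb R^n$, with rational coefficients and degree $d\ge1$. Let $L$ be its encoding length as a list of monomials with unary exponents, so that $n,d\le L$. Monotonicity is assumed and is not tested. Given $\rho\ge1$, the letter $C$ denotes quantities bounded by $(2\rho)^{L^{O(1)}}$, which may change from line to line.

Let $A$ be the mean of $F'$ over $[-1,1]^n$, and let $H=(A+A^T)/2$. Let $\Pi$ be the orthogonal projector onto the range of $H$. These rational matrices can be computed in polynomial time.

**Lemma 9** *We have $F(x)=F(0)+Ax+N(x)$, where $N(x)=N(\Pi x)=\Pi N(x)$.*

*Proof* Let $Hv=0$ and $g(x)=v^TF(x)$. The nonnegative polynomial $v^TF'(x)v$ has mean zero on the cube, so it vanishes identically. Since $F'(x)$ is positive semidefinite, $F'(x)v=-\nabla g(x)$. Also $g(x+tv)=g(x)$. Hence

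$$F(x+tv)=F(x)-t\nabla g(x),\qquad F'(x+tv)=F'(x)-t\nabla^2g(x).$$

The last matrix is positive semidefinite for every real $t$, so $\nabla^2g=0$. Thus $F'(x)v$ and $F'(x)^Tv$ are constant, and equal $Av$ and $A^Tv$. This gives $N'(x)v=N'(x)^Tv=0$ for all $v\in\ker H$, and $N(0)=0$. $\square$

**Lemma 10** *If $\|y\|\le\rho$ and $s=\|\Pi(x-y)\|$, then*

$$(x-y)^T(F(x)-F(y))\ge\min\{s^2,s^{d+1}\}/C.$$

*Proof* By Lemma 9, the left side depends only on $\Pi x$ and $\Pi y$. We may therefore assume $x=y+se$, with $s>0$ and $e=\Pi e$ a unit vector. Put $g=e^TF$ and $p(t)=g(y+te)-g(y)$. The polynomial $p$ is nondecreasing, $p(0)=0$, and the left side equals $sp(s)$.

Let $\lambda\ge1/C$ be the least positive eigenvalue of $H$. For $0\le\tau\le1$, the cube $[-2,2]^n+\tau e$ contains $[-1,1]^n$. Averaging over $z\in[-2,2]^n$, we find a point $z$ in that cube with

$$g(z+e)-g(z)=\int_0^1e^TF'(z+\tau e)e\,d\tau\ge2^{-n}\lambda.$$

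Let $Z_1$ and $Z_2$ be uniformly distributed on the triples

$$(z+e,\ y,\ 2y-z-e)\qquad\text{and}\qquad(z,\ y+e,\ 2y-z-e).$$

Both have mean $y$, and $|(Z_l-y)^TF(Z_l)|\le B$ for some $B\le C$. Apply monotonicity to $Z_l$ and $y\pm te$, with $t>0$, and take expectations. The term $(Z_l-y)^TF(y\pm te)$ has mean zero, so

$$p(-t)-B/t\le\mathbb E\,g(Z_l)-g(y)\le p(t)+B/t .$$

Moreover, $3(\mathbb E\,g(Z_1)-\mathbb E\,g(Z_2))=g(z+e)-g(z)-p(1)$. For $t\ge1$ we obtain

$$2^{-n}\lambda\le6B/t+7\max_{[-t,t]}|p|.$$

Take $t=\max\{1,12\cdot2^nB/\lambda\}$. For $s\le1$, Lemma 4 gives $2^{-n-1}\lambda\le7(6t/s)^dp(s)$, so $p(s)\ge s^d/C$. For $s>1$, it gives $p(1)\le2d^2p(s)/s$, so $p(s)\ge s/C$. $\square$

Let $\Sigma$ be the solution set of (1.1), and let $r(x)=\|\min\{x,F(x)\}\|$.

**Theorem 4** *Let $F$ be a rational polynomial mapping, monotone on $\mathbb R^n$, of degree $d\geq 1$ and encoding length $L$ as above.*

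1. *$\Sigma\ne\emptyset$ if and only if the linear system*
$$u\ge0,\qquad v\ge0,\qquad(I_n-\Pi)(v-Au-F(0))=0\tag{5.1}$$
*is solvable. In that case $\Sigma$ contains a point of norm at most $2^{L^{O(1)}}$.*
2. *If $\Sigma\ne\emptyset$, it is a polyhedron, and $\operatorname{dist}(x,\Sigma)\le C\,r(x)^{1/d}$ for $\|x\|\le\rho$.*
3. *For $0<\varepsilon<1$, in time polynomial in $L$ and $\log(1/\varepsilon)$ one can decide whether $\Sigma\ne\emptyset$ and, if so, find a rational point within distance $\varepsilon$ of $\Sigma$.*

*Proof* (1) A solution $x$ gives the solution $(x,F(x))$ of (5.1).

Conversely, let $(u,v)$ be a solution of (5.1) of norm at most $\rho=2^{L^{O(1)}}$. By Lemma 9, $v-F(u)$ lies in the range of $\Pi$. For $0<\delta\le1$, the strongly monotone NCP for $F_\delta$ has a solution $x^\delta$ [8]. Complementarity gives $(x^\delta-u)^T(F_\delta(x^\delta)-v)\le u^Tv$, and hence

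$$(x^\delta-u)^T(F(x^\delta)-F(u))+\tfrac\delta2(\|x^\delta\|^2-\|u\|^2)\le u^Tv+\|v-F(u)\|\,\|\Pi(x^\delta-u)\|.$$

By Lemma 10, $\|\Pi x^\delta\|\le C$ and $\delta\|x^\delta\|^2\le C$.

Along a sequence $\delta\downarrow0$, we have $\Pi x^\delta\to\xi$ and $\delta x^\delta\to0$, and $x^\delta$ has a fixed support $S$. Consider the linear system

$$x,y\ge0,\quad y_S=0,\quad x_{S^c}=0,\quad\Pi x=\xi,\quad y-Ax=F(0)+N(\xi).$$

Its right-hand side is a limit of right-hand sides for which $(x^\delta,F_\delta(x^\delta))$ is a solution. Finitely generated cones are closed, so the system is solvable. By Lemma 5 it has a solution of norm at most $C$. By Lemma 9, this solution has $y=F(x)$, so $x\in\Sigma$.

(2) Two solutions satisfy $(x-x')^T(F(x)-F(x'))\le0$. By Lemma 10, all solutions have $\Pi x=\xi$. By Lemma 9, $\Sigma$ is therefore described by

$$\Pi x=\xi,\quad x\ge0,\quad F(0)+Ax+N(\xi)\ge0,\quad F(0)^Tx+\xi^TH\xi+\xi^TN(\xi)=0.$$

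The matrix of this system is rational and of polynomial size, although $\xi$ may be irrational.

Let $\|x\|\le\rho$, let $\bar x$ be the nearest solution, and put $D=\|x-\bar x\|$ and $r=r(x)$. We have $x_i,F_i(x)\ge-r$ and $|x^TF(x)|\le Cr$. Lemma 5 gives

$$D\le C(r+\|\Pi x-\xi\|).$$

With $m=\min\{x,F(x)\}$, the vectors $x-m$ and $F(x)-m$ are nonnegative and complementary. Thus $(x-m-\bar x)^T(F(x)-m-F(\bar x))\le0$. Together with Lemma 10, this yields

$$\|\Pi x-\xi\|^{d+1}\le C(x-\bar x)^T(F(x)-F(\bar x))\le CrD.$$

Hence $D\le Cr+C(rD)^{1/(d+1)}$. Since $r\le C$, it follows that $D\le Cr^{1/d}$.

(3) Linear programming decides (5.1). Suppose that it is solvable, and let $\rho=2^{L^{O(1)}}$ bound the norm of a solution $\bar x$. Monotonicity gives $(x^\delta-\bar x)^Tx^\delta\le0$, so $\|x^\delta\|\le\rho$.

We use cutting planes, as in [15], on the box $[0,\rho+1]^n$. Let $r_\delta$ be the residual for $F_\delta$. If $y$ lies in the box and $r_\delta(y)>\delta$, then $\|y-x^\delta\|\ge\delta/C$, and

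$$F_\delta(y)^T(y-x^\delta)\ge\delta\|y-x^\delta\|^2\ge\delta^3/C.$$

For a suitable $\beta=\delta^3/C\le1$, independent of $y$, the vector $F_\delta(y)$ therefore separates $y$ from the cube $x^\delta+[0,\beta]^n$. A point outside the box is separated from this cube by a box constraint.

The central-cut ellipsoid method [11, Theorem 3.2.1], when supplied with cuts at all its query points, encloses the cube in an ellipsoid of volume less than $\beta^n$ in time polynomial in $L$ and $\log(1/\delta)$. This is impossible. So within that time it queries a point $y$ of the box with $r_\delta(y)\le\delta$. Then $r(y)\le C\delta$. By (2), the choice $\delta=(\varepsilon/C)^d$ suffices. $\square$

*Remark 2* For odd $d$, the function $F(x)=x^d$ shows that the exponent in (2) is best possible. Polynomial solvability is classical for $d=1$ [14].

*Remark 3* A variational inequality on $\{x:Bx\ge c\}$ is equivalent to the NCP in $(x^+,x^-,\lambda)$ for the mapping

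$$(F(x)-B^T\lambda,\ -F(x)+B^T\lambda,\ Bx-c),\qquad x=x^+-x^-.$$

This mapping is monotone if $F$ is. For fixed degree, Theorem 4 thus covers monotone polynomial variational inequalities on unbounded rational polyhedra, including saddle point problems for globally convex-concave polynomials.

## 6 Some examples

*Example 1* (The squares matter) Let

$$M=\begin{pmatrix}0&-1\\0&1\end{pmatrix}.$$

This is a $P_0$-matrix, and every feasible $\mathrm{LCP}(M,q)$ is solved by $(0,\max\{0,-q_2\})$. By Theorem 1, all KKT points of (1.2) are solutions. For $q=(1,0)$, however, the feasible point $(2,1)$ is stationary for $x^T(Mx+q)$ and is not a solution.

*Example 2* ($P$-functions can have other KKT points) The mapping

$$F(x)=((x_1-1)^3+x_2-1,\ x_2)$$

is a $P$-function, and its NCP has the unique solution $(2,0)$. The point $(1,1)$ satisfies (3.1) with $\mu=(2,0)$ and $\nu=0$. Its Jacobian lies in $P_0\setminus Q_0$. Thus [24, Corollary 2] needs an additional assumption on the Jacobian.

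*Example 3* (Exceptional data occur in Theorem 2) Let $F(x)=(x_1x_2^2-1,\ x_2)$. The Jacobian is a $P$-matrix if $x_2\ne0$, and positive semidefinite if $x_2=0$. The point $(2,1)$ is strictly feasible. Complementarity forces $x_2=0$ and hence $F_1=-1$. So there is no solution and, by Theorem 1, no KKT point.

*Example 4* (Analytic mappings are not enough) Let $F(x)=(x_2-e^{-x_1},\ x_2)$. Every Jacobian is a $P$-matrix, and every $\mathrm{NCP}(a,b)$ is feasible. A solution must have $x_2=\max\{a_2,b_2\}$. Hence there is none on the open set $b_1>\max\{a_2,b_2\}$.

*Example 5* (The assumptions cannot be confined to the orthant) This example is of the type found in [16]. For $c\ge0$, the mapping

$$F(x)=(-(x_2-1)^2,\ 1+2(x_1+c)(x_2-1))$$

is monotone on the half-plane $x_1\ge-c$. Its feasible set is $\{x_1\ge0,\ x_2=1\}$, on which $x_2F_2(x)=1$. So the NCP has no solution, however large $c$ is.

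## 7 Conclusion

The class $P_0\cap Q_0$ describes exactly when the Jacobian guarantees that a KKT point of the filter reformulation solves the NCP. For polynomial mappings with row sufficient Jacobians on $\mathbb R^n$, feasibility implies solvability for almost all translations. It does so for all translations in the monotone, $P_*(\kappa)$ and $P$ cases. In the rational monotone case, a solution can also be approximated in polynomial time.

Two questions remain open. We do not know whether Theorem 2 holds with $P_0\cap Q_0$ in place of row sufficiency. Nor do we know whether a filter algorithm, rather than the ellipsoid method, can achieve the running time of Theorem 4.

## References

1. Aganagić, M., Cottle, R.W.: A constructive characterization of $Q_0$-matrices with nonnegative principal minors. Math. Program. **37**, 223–231 (1987)
2. Akbulut, S., King, H.: Topology of Real Algebraic Sets. Springer, New York (1992)
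3. Belousov, E.G., Klatte, D.: A Frank–Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. **22**, 37–48 (2002)
4. Białynicki-Birula, A., Rosenlicht, M.: Injective morphisms of real algebraic varieties. Proc. Am. Math. Soc. **13**, 200–203 (1962)
5. Cottle, R.W.: The principal pivoting method revisited. Math. Program. **48**, 369–385 (1990)
6. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
7. Cottle, R.W., Pang, J.S., Venkateswaran, V.: Sufficient matrices and the linear complementarity problem. Linear Algebra Appl. **114/115**, 231–249 (1989)
8. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
9. Gale, D., Nikaido, H.: The Jacobian matrix and global univalence of mappings. Math. Ann. **159**, 81–93 (1965)
10. Gowda, M.S.: Polynomial complementarity problems. Pac. J. Optim. **13**, 227–241 (2017)
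11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
12. Guu, S.M., Cottle, R.W.: On a subclass of $P_0$. Linear Algebra Appl. **223/224**, 325–335 (1995)
13. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
14. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin (1991)
15. Lüthi, H.J.: On the solution of variational inequalities by the ellipsoid method. Math. Oper. Res. **10**, 515–522 (1985)
16. Megiddo, N.: A monotone complementarity problem with feasible solutions but no complementary solutions. Math. Program. **12**, 131–132 (1977)
17. Moré, J.J.: Classes of functions and feasibility conditions in nonlinear complementarity problems. Math. Program. **6**, 327–338 (1974)
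18. Nie, P.Y.: A filter method for solving nonlinear complementarity problems. Appl. Math. Comput. **167**, 677–694 (2005)
19. Pham, T.S., Nguyen, C.H.: Complementary problems with polynomial data. Vietnam J. Math. **49** (2021)
20. Rivlin, T.J.: Chebyshev Polynomials, 2nd edn. Wiley, New York (1990)
21. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
22. Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv preprint (2025)
23. Su, K., Cai, H.P.: A modified SQP-filter method for nonlinear complementarity problem. Appl. Math. Model. **33**, 2890–2896 (2009)
24. Wang, J., Gu, C., Wang, G.: Some results on the filter method for nonlinear complementary problems. J. Inequal. Appl. (2021)
25. Zhao, Y.B., Han, J.: Exceptional family of elements for a variational inequality problem and its applications. J. Glob. Optim. **14**, 313–330 (1999)
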